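# Fluctuations of the Regularized Split Proximal Algorithm: No Uniform Metastability, and the Sharp Dependence on Conditioning for Harmonic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized self-adaptive algorithm for the proximal split feasibility problem is known to converge strongly. We show that it has no uniform rate of metastability, whichever admissible parameter sequences are prescribed, even on $2\times2$ least squares problems. For weights of order $1/n$, normalized initial data, and operators satisfying $K^{-1}\|y\|\le\|A^*y\|\le\|y\|$, the largest possible number of fluctuations of a fixed small size in Hilbert space has exact order $(\log K)^{3/2}$ as $K\to\infty$.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, $A:\mathcal H_1\to\mathcal H_2$ a bounded linear operator, and $f,g$ proper lower semicontinuous convex functions on $\mathcal H_1,\mathcal H_2$, respectively. Fix $\lambda>0$ and consider

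$$\min_{x\in\mathcal H_1}\{f(x)+g_\lambda(Ax)\},\qquad g_\lambda(y)=\min_v\Big\{g(v)+\frac1{2\lambda}\|y-v\|^2\Big\}.\tag{1}$$

We assume that the set $\Gamma$ of points satisfying

$$x\in\arg\min f,\qquad Ax\in\arg\min g\tag{2}$$

is nonempty, so that it is the solution set of (1). Problem (2) is the proximal split feasibility problem. For indicator functions it becomes the split feasibility problem of Censor and Elfving [1].

Building on López et al. [2], Moudafi and Thakur [3] gave a weakly convergent method for (2) whose stepsize does not involve $\|A\|$. Yao, Cho, Kang, and Zhu [4] obtained strong convergence by adding an anchor. Write $r(x)=(I-\operatorname{prox}_{\lambda g})Ax$.

**Regularized Split Proximal Algorithm**

*Step 1.* Choose $u,x_0\in\mathcal H_1$ and weights $\alpha_n\in[0,1]$.

*Step 2.* Given $x_n$, put

$$h_n=\tfrac12\|r(x_n)\|^2,\qquad l_n=\tfrac12\|(I-\operatorname{prox}_{\mu_n\lambda f})x_n\|^2,\qquad\theta_n^2=\|A^*r(x_n)\|^2+2l_n.\tag{3}$$

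Stop if $\theta_n=0$. Otherwise set

$$x_{n+1}=\operatorname{prox}_{\mu_n\lambda f}\big(\alpha_nu+(1-\alpha_n)x_n-\mu_nA^*r(x_n)\big),\qquad\mu_n=\rho_n\frac{h_n+l_n}{\theta_n^2}.\tag{4}$$

Since $l_n$ involves $\mu_n$, the stepsize is implicit, and we allow any positive solution. In our examples $f=0$ and the stepsize is explicit.

**Theorem 1** (see [4]). *Suppose that*

- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (C3) $\epsilon\le\rho_n\le4h_n/(h_n+l_n)-\epsilon$ *for a fixed* $\epsilon\in(0,2]$.

*If the algorithm does not stop, then $x_n\to\operatorname{proj}_\Gamma u$ strongly.*

We ask how far this theorem can be made quantitative. Rates of norm convergence for anchored methods are known under extra assumptions, such as error bounds [5]. Without them there are two standard substitutes; see [6].

A sequence has *$N$ fluctuations of size $\delta$* if there are indices $m_1<n_1\le m_2<\dots\le m_N<n_N$ with $\|x_{n_i}-x_{m_i}\|\ge\delta$ for all $i$. A class of sequences has a *uniform rate of metastability* if, for every $\delta>0$ and every $\Phi:\mathbb N\to\mathbb N$ with $\Phi(n)>n$, there is $M$ such that each member satisfies $\operatorname{diam}\{x_n,\dots,x_{\Phi(n)}\}<\delta$ for some $n\le M$. Uniform bounds on fluctuations imply such a rate.

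Under suitable conditions on the parameters, uniform rates of metastability are known for Halpern's iteration [7], the Halpern-type proximal point algorithm [8], and a generalized Halpern iteration [9]. Ergodic averages in Hilbert space, which are linear Halpern iterates, have $O(\delta^{-2})$ fluctuations [10]. These results do not cover the self-adaptive stepsize, and we know of no earlier estimate of either kind for (4).

A *run* is a finite or infinite sequence generated by (4) under (C3). It is *normalized* if $\|A\|\le1$ and some $z\in\Gamma$ satisfies $\|u-z\|\le2$ and $\|x_0-z\|\le2$. For given $\{\alpha_n\}$ and $\epsilon$, let $\mathcal N(\delta,K)$ be the supremum of the number of fluctuations of size $\delta$ over all normalized runs, in all Hilbert spaces, for which

$$\|A^*y\|\ge K^{-1}\|y\|\qquad(y\in\mathcal H_2).\tag{5}$$

We prove that normalized runs have no uniform rate of metastability, even in the plane (Theorem 7). For *harmonic weights*, meaning

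- (C4) $a\le(n+1)\alpha_n\le b$ for constants $0<a\le b$,

we prove that $\mathcal N(\delta,K)$ has exact order $(\log K)^{3/2}$ for every fixed $\delta\le1/5$ (Theorem 8). For nonincreasing weights satisfying (C1) and (C2), with $n\alpha_n$ unbounded or tending to zero, $\mathcal N(1/5,K)$ is infinite for large $K$ (Proposition 9).

Three ideas come from earlier work. Gradient methods with adaptive steps can be chaotic [11]. Trajectories that creep along a sphere underlie the examples of Genel and Lindenstrauss [12], Baillon [13], and Hundal [14], and Lemma 3 is a quantitative example of that kind. Earlier iterates serve as comparison points in last-iterate analysis [15].

Section 2 contains the lemmas, and Section 3 contains the main results.

## 2. Lemmas

For the examples, fix any sequence $\rho_n\in[\epsilon,4-\epsilon]$. This is what (C3) requires when $f=0$. Let $\psi$ be a continuous convex function on a Hilbert space $\mathcal X$, minimized at $0$, and put $G=I-\operatorname{prox}_\psi$. Consider

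$$v_{n+1}=\alpha_nv_0+(1-\alpha_n)v_n-\gamma_nGv_n,\qquad\gamma_n\in[0,2].\tag{6}$$

The first lemma shows that one extra coordinate can switch the steps $\gamma_n$ on and off at prescribed times.

**Lemma 2.** *Let $\|v_0\|\le\sqrt2$, $N\ge1$, and $\Theta\ge1$. Suppose that every sequence (6) starting at $v_0$ satisfies $0<\|Gv_{n+1}\|\le\Theta\|Gv_n\|$ for $n<N$. Let $S\subset\{n<N:\alpha_n\le1/2\}$ and $0<\eta\le\eta_0:=\epsilon/(64\Theta)$. On $\mathcal H_1=\mathcal H_2=\mathcal X\times\mathbb R$ take*

$$f=0,\qquad\lambda g(v,y)=\eta^2\psi(v/\eta)+\frac{y^2}{14},\qquad A(v,y)=(\eta v,y),\qquad u=(v_0,0).\tag{7}$$

*Then (5) holds with $K=1/\eta$. For some $y_0\in[0,1]$, the run $x_n=(v_n,y_n)$ is normalized, reaches $x_N$, and satisfies (6) with*

$$\gamma_n\le4(\eta/\eta_0)^2\quad(n\in S),\qquad\gamma_n\ge\epsilon/4\quad(n\notin S,\ n<N).\tag{8}$$

*Proof.* Condition (5) is clear, and every run with $y_0\in[0,1]$ is normalized with $z=0$. We have $r(v,y)=(\eta Gv,y/8)$. Put $Y_n=|y_n|/(8\eta\|Gv_n\|)$. Then (4) becomes (6) together with

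$$\mu_n=\frac{\rho_n}2\,\frac{1+Y_n^2}{\eta^2+Y_n^2},\qquad\gamma_n=\eta^2\mu_n\le2,\qquad y_{n+1}=\Big(1-\alpha_n-\frac{\mu_n}8\Big)y_n.\tag{9}$$

By the hypothesis, $Y_0,\dots,Y_N$ are well defined and continuous in $y_0$. Let $U_n=[\eta_0,1]$ for $n\in S$, and $U_n=[0,\eta]$ otherwise. By (9), it suffices to arrange that $Y_n\in U_n$ for all $n<N$.

We construct compact intervals $[0,1]\supset I_0\supset\dots\supset I_{N-1}$ with $Y_n(I_n)=U_n$. Recall that if the image of a continuous function on a compact interval contains a compact interval $U$, then some compact subinterval is mapped onto $U$. Since $8\eta\|Gv_0\|\le1$, the interval $I_0$ exists. Given $I_n$, we need only show that $Y_{n+1}(I_n)\supset[0,1]$.

At some point of $I_n$ we have $Y_n\in\{\eta,\eta_0\}$. There

$$\Big(\frac{\mu_n}8-1\Big)Y_n\ge\frac{\epsilon}{32Y_n}-Y_n\ge2\Theta-1\ge\Theta,$$

so the factor $1-\alpha_n-\mu_n/8$ is negative and $Y_{n+1}\ge1$.

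If $n\notin S$, then $Y_{n+1}=0$ at a point where $Y_n=0$. If $n\in S$, then $\mu_n\le4$ at a point where $Y_n=1$, so the factor is nonnegative there. It therefore vanishes somewhere in $I_n$, and so does $Y_{n+1}$. ∎

**Lemma 3.** *For each integer $k\ge2$ there are a unit vector $v_0\in L^2(\mathbb R)$ and a nonnegative, positively homogeneous, $1$-Lipschitz convex function $\phi$ with the following property. If $\psi=\omega\phi$ with $0<\omega\le1/2$, then every sequence (6) satisfies $\|v_n\|\le2$ and $\|Gv_n\|\le\omega$. If, moreover,*

$$\|v_N-v_0\|\le\frac1{50},\quad\sum_{n=N}^{N+P-1}\alpha_n\le\frac1{300},\quad\omega\sqrt P\le\frac1{250},\quad\omega\sum_{n=N}^{N+P-1}\gamma_n\ge e^{k^2},\tag{10}$$

*then $v_N,\dots,v_{N+P}$ has $k$ fluctuations of size $1/5$.*

*Proof.* Let $\xi(s)=(2/\pi)^{1/4}e^{-(\,\cdot\,-s)^2}$ be the standard curve of Gaussian translates. Then $\langle\xi(s),\xi(s+d)\rangle=e^{-d^2/2}$, and $\xi(s),\xi'(s)$ are orthonormal. Put $m=k-1/k$, $v_0=\xi(0)$, and

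$$\zeta(s)=\frac{e^{-ks}}m\Big(\frac{\xi(s)}k-\xi'(s)\Big),\qquad\phi(v)=\sup_{s\ge0}\langle\zeta(s),v\rangle.$$

Since $\|\zeta(s)\|\le1$ and $\zeta(s)\to0$, the function $\phi$ is $1$-Lipschitz and nonnegative. Also,

$$\langle\zeta(s),\xi(s+d)\rangle=\frac{e^{-ks}}{mk}(1-kd)e^{-d^2/2}\le\frac{e^{-k(s+d)}}{mk}=\langle\zeta(s+d),\xi(s+d)\rangle.$$

Hence $\zeta(s)$ is a subgradient of $\phi$ at each positive multiple of $\xi(s)$. Define $Z$ on $[1,\infty)$ by $Z(e^{ms})=e^{-s/k}\xi(s)$. Differentiation gives $Z'(e^{ms})=-\zeta(s)$, so $-Z'\in\partial\phi(Z)$ and $\|Z'\|\le1$. The points $Z_i=Z(e^{mi})$, $0\le i\le k$, are visited before time $e^{k^2}$, and

$$\|Z_{i+1}-Z_i\|\ge e^{-1}\sqrt{2-2e^{-1/2}}>0.3\qquad(0\le i<k).\tag{11}$$

Now $Gv/\omega\in\partial\phi(v-Gv)$, so $\|Gv\|\le\omega$. The map $I-\gamma_nG$ is nonexpansive and fixes $0$. Thus $\|v_{n+1}\|\le\alpha_n(1+2\omega)+(1-\alpha_n)\|v_n\|$, which gives $\|v_n\|\le2$.

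For $n\ge N$ let $t_n=1+\omega\sum_{i=N}^{n-1}\gamma_i$. Fix $n$, put $\nu=Gv_n/\omega$, and let $v(t)=v_n-(t-t_n)\nu$ on $[t_n,t_{n+1}]$. This point lies within $\omega$ of $v_n-Gv_n$, so monotonicity of $\partial\phi$ gives

$$\frac d{dt}\|v(t)-Z(t)\|^2=-2\langle\nu+Z'(t),v(t)-Z(t)\rangle\le4\omega.$$

Since $v_{n+1}=v(t_{n+1})+\alpha_n(v_0-v_n)$, we obtain

$$\|v_{n+1}-Z(t_{n+1})\|\le\big(\|v_n-Z(t_n)\|^2+8\omega^2\big)^{1/2}+3\alpha_n.$$

By induction, $\|v_n-Z(t_n)\|\le0.03+\omega\sqrt{8P}$ for $N\le n\le N+P$. For each $i\le k$, the first $n$ with $t_n\ge e^{mi}$ lies in this range, and

$$\|v_n-Z_i\|\le0.03+\omega\sqrt{8P}+2\omega\le0.05.$$

The conclusion follows from (11). ∎

The next three lemmas prepare the upper bound. They concern a normalized run satisfying (C4) and (5), with $K\ge2$. We write $T=\log K$. The letters $c,C$ denote positive constants depending only on $a,b,\epsilon$, and indices are restricted to those for which the run is defined. From (3), (4), (5), and (C3),

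$$\frac\epsilon2\le\mu_n\le2K^2,\qquad\mu_n\|A^*r(x_n)\|^2\le(4-\epsilon)h_n,\qquad l_n\le\frac{2h_n}\epsilon.\tag{12}$$

Put $f_0=\lambda(f-\min f)$, $g_0=\lambda(g_\lambda\circ A-\min g)$, and $F=f_0+g_0$. These functions are nonnegative and vanish on $\Gamma$. Define

$$e_n=\mu_nf_0(x_{n+1})+\mu_ng_0(x_n)+\|x_{n+1}-x_n\|^2,\qquad q_n=\operatorname{prox}_{\mu_nf_0}x_n,\qquad\tau_n=\sum_{i<n}\mu_i.$$

Let $\kappa=\epsilon/16$, and let $n_0$ be the least power of two with $n_0\ge\max\{2,b/\kappa\}$. Then $\alpha_n\le\kappa$ for $n\ge n_0$.

**Lemma 4.** *For $n\ge n_0$ and $p\in\operatorname{dom}f$,*

$$\|x_{n+1}-p\|^2+\kappa e_n+\alpha_n\|x_{n+1}-u\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|p-u\|^2+\frac2\kappa\mu_nF(p).\tag{13}$$

*For all $n$,*

$$\|q_n-z\|\le\|x_n-z\|\le C,\qquad\|q_n-x_n\|^2+\mu_nF(q_n)\le Ce_n.\tag{14}$$

*Proof.* Write $r_n=r(x_n)$ and $\Delta=x_{n+1}-x_n$. The convex function $\lambda g_\lambda$ has the $1$-Lipschitz gradient $I-\operatorname{prox}_{\lambda g}$. The standard inequality for such functions [16, Theorem 18.15] gives

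$$g_0(p)\ge g_0(x)+\langle A^*r(x),p-x\rangle+\tfrac12\|r(x)-r(p)\|^2.\tag{15}$$

Taking $x=z$ shows that $\|r\|^2\le2g_0$ everywhere. By Young's inequality and (12),

$$\|r_n-r(p)\|^2\ge(1-\kappa)\|r_n\|^2-(\kappa^{-1}-1)\|r(p)\|^2,$$

$$-2\mu_n\langle A^*r_n,\Delta\rangle\le(1-2\kappa)\|\Delta\|^2+(2-4\kappa)\mu_n\|r_n\|^2.$$

Together with (15), these imply

$$2\mu_n\langle A^*r_n,p-x_{n+1}\rangle\le\frac2\kappa\mu_ng_0(p)-6\kappa\mu_ng_0(x_n)+(1-2\kappa)\|\Delta\|^2.\tag{16}$$

The point $x_{n+1}$ minimizes

$$\Psi(x)=2\mu_nf_0(x)+2\mu_n\langle A^*r_n,x\rangle+\alpha_n\|x-u\|^2+(1-\alpha_n)\|x-x_n\|^2,$$

so $\Psi(x_{n+1})+\|x_{n+1}-p\|^2\le\Psi(p)$. Inserting (16) and using $\alpha_n\le\kappa$ proves (13).

By (15) with $p=z$, we have $\|r_n\|^2\le\langle A^*r_n,x_n-z\rangle$. Hence $\mu_n\|A^*r_n\|\le2\|x_n-z\|$, and so $\|x_{n+1}-z\|\le2+3\|x_n-z\|$. This bounds the iterates up to $n_0$, and (13) with $p=z$ bounds the later ones. Nonexpansiveness gives $\|q_n-z\|\le\|x_n-z\|$.

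The minimizing property of $q_n$ gives $2\mu_nf_0(q_n)+\|q_n-x_n\|^2\le2e_n$. Finally, smoothness of $g_0$, the bound $\|A\|\le1$, and (12) give

$$g_0(q_n)\le2g_0(x_n)+\|q_n-x_n\|^2=2g_0(x_n)+2l_n\le(2+4/\epsilon)g_0(x_n).$$

This proves (14). ∎

**Lemma 5.** *There are points $p_j$ and numbers $R_j$ such that $\|x_n-p_j\|\le R_j$ whenever $n_0\le2^j\le n<2^{j+1}$, and*

$$\sum_jR_j^2+\sum_{n\ge n_0}e_n\le CT.\tag{17}$$

*Moreover, $\sum_i\|p_{j_{i+1}}-p_{j_i}\|^2\le4$ for every nondecreasing sequence $\{j_i\}$.*

*Proof.* For $t>0$ let $V(t)=\min_p\{\|p-u\|^2+tF(p)\}$, attained at $p(t)$. Then $0\le V\le4$, and strong convexity gives

$$\|p(t')-p(t)\|^2\le V(t')-V(t)\qquad(t\le t').\tag{18}$$

Let $n_0\le2^j\le n<2^{j+1}$, so that $a2^{-j-1}\le\alpha_n\le b2^{-j}$. By (12) and (14), there is an integer $1\le L\le CT$, independent of $n$ and $j$, with

$$\frac2\kappa\mu_n\le\alpha_n2^{j+L},\qquad\alpha_n2^{j-L}F(q_n)\le\frac\kappa4e_n.$$

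By (14) we also have

$$\alpha_n\big(\|q_n-u\|^2-\|x_{n+1}-u\|^2\big)\le C\alpha_n\sqrt{e_n}\le\frac\kappa4e_n+C\alpha_n^2.$$

Take $p=p_j:=p(2^{j+L})$ in (13). We obtain

$$\|x_{n+1}-p_j\|^2+\frac\kappa2e_n\le(1-\alpha_n)\|x_n-p_j\|^2+\alpha_nW_j,\tag{19}$$

where $W_j=V(2^{j+L})-V(2^{j-L})+C2^{-j}$. Telescoping gives $\sum_jW_j\le CT$.

Put $D_j=\|x_{2^j}-p_j\|$ and $R_j^2=D_j^2+W_j$. The weights in the block $[2^j,2^{j+1})$ have sum between $a/2$ and $b$. Thus (19) shows that $\|x_n-p_j\|\le R_j$ in the block, that the sum of $e_n$ over it is at most $CR_j^2$, and that

$$D_{j+1}\le e^{-a/4}D_j+\sqrt{W_j}+\|p_{j+1}-p_j\|.$$

The first $D_j$ is at most $C$. Minkowski's inequality and (18) now give $\sum_jD_j^2\le CT$, proving (17). The last assertion follows from (18). ∎

The next lemma compares the duration of a fluctuation, measured by $\tau$, with that of a preceding interval.

**Lemma 6.** *There is $c_0>0$, depending only on $a,b,\epsilon$, with the following property. Suppose that $n_0\le m'<m<n$, that $\sum_{k=m'}^{n-1}\alpha_k\le c_0\delta$, and that $\operatorname{diam}\{x_m,\dots,x_n\}\ge\delta$. Put $d=\tau_m-\tau_{m'}$, $d'=\tau_n-\tau_m$, and $E=\sum_{k=m'}^{n-1}e_k$. Then*

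$$\delta^2\log(1+d/d')\le CTE,\tag{20}$$

$$\delta^2\le CE\big(1+\log^+(d'/d)\big).\tag{21}$$

*Proof.* Put $\pi_k=e_k/\mu_k$. For $i\ge k\ge n_0$, inequalities (13) and (14) with $p=q_k$ give

$$\|x_{i+1}-q_k\|^2\le\|x_i-q_k\|^2+C\alpha_i\|x_{i+1}-q_k\|+C\mu_i\pi_k.$$

Let $k'>k$ and $M=\max_{k\le i\le k'}\|x_i-q_k\|$. Since $\|x_k-q_k\|^2\le C\mu_k\pi_k$, summation yields

$$M^2\le CM\sum_{i=k}^{k'-1}\alpha_i+C\pi_k(\tau_{k'}-\tau_k).$$

Consequently,

$$\|x_{k'}-x_k\|\le C\sqrt{\pi_k(\tau_{k'}-\tau_k)}+C\sum_{i=k}^{k'-1}\alpha_i.\tag{22}$$

Choose $c_0=1/(4C)$ with this $C$.

Let $m'\le k<m$. One of $x_m,\dots,x_n$ is at distance at least $\delta/2$ from $x_k$. So (22) gives

$$e_k\ge c\delta^2\frac{\mu_k}{\tau_n-\tau_k}=c\delta^2\frac{t_k}{1+t_k},\qquad t_k:=\frac{\mu_k}{\tau_n-\tau_{k+1}}\le\frac{4K^2}\epsilon.$$

Since $\log(1+t)\le(1+\log(1+t))\,t/(1+t)$ for $t\ge0$, it follows that $\delta^2\log(1+t_k)\le CTe_k$. Summing over $k$ proves (20).

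For (21), choose $k_0\in[m',m)$ with $\pi_{k_0}\le E/d$. Given $k_s$ with $\pi_{k_s}>E/(d+d')$, let $k_{s+1}$ be the first $k\in(k_s,n)$ with $\pi_k<\pi_{k_s}/2$. If there is no such index, or if $\pi_{k_s}\le E/(d+d')$, put $k_{s+1}=n$ and stop.

This produces at most $2+\log_2(1+d'/d)$ intervals. Each satisfies

$$\pi_{k_s}(\tau_{k_{s+1}}-\tau_{k_s})\le2\sum_{k_s\le k<k_{s+1}}e_k,$$

except possibly the last, for which the left side is then at most $E$. Applying (22) within each interval and using the Cauchy–Schwarz inequality, we get

$$\frac\delta2\le\max_{k_0\le k\le n}\|x_k-x_{k_0}\|\le C\sqrt{3E\big(2+\log_2(1+d'/d)\big)}+\frac\delta4.$$

This proves (21). ∎

## 3. Main results

We will repeatedly use a scalar case of (6). For $0<\beta\le1/4$, the function $\psi(w)=\beta w^2/(2-2\beta)$ has $Gw=\beta w$. Starting from $w_0=1$, recursion (6) reads

$$w_{n+1}=(1-\beta\gamma_n)w_n+\alpha_n(1-w_n).\tag{23}$$

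Therefore

$$0<w_n\le1,\qquad\tfrac12\max\{w_n,\alpha_n\}\le w_{n+1}\le w_n+\alpha_n.\tag{24}$$

**Theorem 7.** *Let $\{\alpha_n\}$ satisfy (C1) and (C2), and let $\rho_n\in[\epsilon,4-\epsilon]$ be prescribed. On $\mathbb R^2$ take*

$$f=0,\qquad\lambda g(w,y)=\frac{w^2}6+\frac{y^2}{14},\qquad A=\operatorname{diag}(\eta,1),\qquad u=(1,0),\qquad x_0=(1,y_0).\tag{25}$$

*There is a sequence $m_0<m_1<\cdots$, depending only on $\{\alpha_n\}$ and $\epsilon$, such that for every $k$ some $\eta\in(0,1)$ and $y_0\in[0,1]$ give an infinite normalized run with*

$$\|x_{m_{i+1}}-x_{m_i}\|\ge\tfrac12\qquad(1\le i\le k).$$

*In particular, the runs for (25) have no uniform rate of metastability.*

*Proof.* Take $\beta=1/4$. Choose the $m_i$ so that

$$\alpha_n\le\frac{\epsilon\beta}{32}\quad(n\ge m_0),\qquad\prod_{m_i\le n<m_{i+1}}(1-\alpha_n)\le\frac18.\tag{26}$$

Apply Lemma 2 to (23), with $N=m_{k+1}$ and with $S$ the union of the intervals $[m_i,m_{i+1})$ for odd $i\le k$. By (24) we may take $\Theta=2^N$, and the run never stops. The data (7) are exactly (25).

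For even $i\le k$ and $n\in[m_i,m_{i+1})$, (8) and (26) give

$$w_{n+1}-\tfrac18\le\Big(1-\frac{\epsilon\beta}4\Big)\big(w_n-\tfrac18\big).$$

Since $1-\epsilon\beta/4\le1-\alpha_n$, we get $w_{m_{i+1}}\le1/4$. For odd $i\le k$ we have instead

$$1-w_{n+1}\le(1-\alpha_n)(1-w_n)+4\beta(\eta/\eta_0)^2.\tag{27}$$

Thus $w_{m_{i+1}}\ge3/4$ for all these $i$ once $\eta$ is small enough. This proves the first assertion.

Define $\Phi(n)=m_{i+1}$, where $i\ge1$ is the least index with $m_i\ge n$. For the run just constructed, $\{x_n,\dots,x_{\Phi(n)}\}$ has diameter at least $1/2$ for every $n\le m_k$. The function $\Phi$ does not depend on $k$, so no uniform rate exists. ∎

**Theorem 8.** *Assume (C4). There are positive constants $c,C,K_0$, depending only on $a,b,\epsilon$, such that for $0<\delta\le1/5$ and $K\ge K_0$,*

$$c\,\delta^{-2}(\log K)^{3/2}\le\mathcal N(\delta,K)\le C\,\delta^{-3}(\log K)^{3/2}.\tag{28}$$

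*The upper bound holds for every $K\ge2$. The lower bound already holds with $f=0$ and any prescribed sequence $\rho_n\in[\epsilon,4-\epsilon]$.*

*Proof. Lower bound.* The iterates will traverse the curve of Lemma 3 a total of $k^2$ times, with the anchor returning them to its beginning between traversals. We do this successively in $J$ orthogonal copies.

By (C4), there is an integer $B\ge\max\{3,300b\}$, depending only on $a,b$, such that

$$\prod_{2M\le n<BM}(1-\alpha_n)\le\frac1{300}\qquad(M\ge1).\tag{29}$$

Let $k$ be the largest integer with $(eB)^{k^2}\le K$. For large $K$ we have $k\ge2$. Let $J=\lfloor1/(25\delta^2)\rfloor$, and let $\phi$ and $\xi_0$ be the function and unit vector of Lemma 3. Put

$$P_{j+1}=B^{k^2+1}P_j,\qquad\omega_j=\frac{4e^{k^2}}{\epsilon P_j}\qquad(1\le j\le J),$$

where the integer $P_1\ge2b$ is so large that every $\omega_j\sqrt{P_j}\le1/250$. On $\mathcal X=L^2(\mathbb R)^J\times\mathbb R$ define

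$$\psi(v^1,\dots,v^J,w)=\frac1{\sqrt J}\sum_{j=1}^J\omega_j\phi(v^j)+\frac{w^2}6,\qquad v_0=\Big(\frac{\xi_0}{\sqrt J},\dots,\frac{\xi_0}{\sqrt J},1\Big).$$

In any sequence (6), the last coordinate obeys (23) with $\beta=1/4$. By homogeneity, $\tilde v^j_n=\sqrt J\,v_n^j$ obeys (6) for the function $\omega_j\phi$, starting at $\xi_0$. In particular, $\|v_n-v_0\|\le4$. Nonexpansiveness of $G$, together with (24) and (C4), gives

$$\|Gv_{n+1}\|\le3\|Gv_n\|+4\alpha_n,\qquad\|Gv_n\|\ge\frac{w_n}4\ge\frac{a\alpha_n}{8b}.$$

So the hypothesis of Lemma 2 holds for every $N$, with $\Theta=3+32b/a$.

Call the disjoint intervals

$$[B^iP_j,\ B^iP_j+P_j),\qquad1\le i\le k^2,\quad1\le j\le J,$$

*bursts*. For large $K$, apply Lemma 2 with $\eta=1/K$, $N=P_{J+1}$, and $S$ the set of indices in $[P_1,N)$ outside all bursts.

The interval $[2B^{i-1}P_j,B^iP_j)$ lies in $S$, and

$$\|\tilde v^j_{n+1}-\xi_0\|\le(1-\alpha_n)\|\tilde v^j_n-\xi_0\|+\gamma_n\omega_j.$$

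Hence (8) and (29) give

$$\|\tilde v^j_{B^iP_j}-\xi_0\|\le\frac3{300}+\frac{4B^{k^2}P_j\omega_j}{\eta_0^2K^2}\le\frac1{100}+\frac{16}{\epsilon\eta_0^2K}\le\frac1{50}$$

for $K\ge K_0$. Over the burst that follows, $\sum\alpha_n\le b/B\le1/300$ and $\omega_j\sum\gamma_n\ge e^{k^2}$. All the conditions (10) hold. Each burst therefore contains $k$ fluctuations of $\{x_n\}$ of size $1/(5\sqrt J)\ge\delta$. Their total number is

$$Jk^3\ge c\,\delta^{-2}(\log K)^{3/2}.$$

*Upper bound.* Take a finite family of fluctuations of size $\delta$, and discard the at most $n_0$ that begin before $n_0$. Suppose that $N\ge1$ remain. Enlarging their intervals, we obtain

$$n_0=m_1<\dots<m_{N+1},\qquad\operatorname{diam}\{x_{m_i},\dots,x_{m_{i+1}}\}\ge\delta.$$

Put $\sigma=\delta\min\{1/(2n_0),c_0/(4b)\}$. Call $i$ *short* if $m_{i+1}-m_i\le\sigma m_i$, and *long* otherwise. The index $1$ is long.

We first bound the number $N'$ of long indices. By Lemma 5, at most $CT\delta^{-2}$ dyadic blocks have $R_j\ge\delta/3$. Each meets at most $2+1/\sigma$ long intervals $[m_i,m_{i+1}]$. An interval that meets none of these blocks meets two blocks with $\|p_j-p_{j'}\|\ge\delta/3$. By the last assertion of Lemma 5, there are at most $36\delta^{-2}$ such intervals. Thus

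$$N'\le CT\delta^{-3}.\tag{30}$$

Put $d_i=\tau_{m_{i+1}}-\tau_{m_i}$. For $i\ge2$, let $E_i$ be the sum of $e_n$ over $m_{i-1}\le n<m_{i+1}$. Then $\sum_iE_i\le CT$ by (17). Define

$$\Lambda_i=\log\frac{2K^2\sigma m_i}{d_i}\quad(i\text{ short}),\qquad\Lambda_i=0\quad(i\text{ long}).$$

By (12), $\Lambda_i\ge0$.

Let $i$ be short. If $(1-\sigma)m_i\le m'<m_i$, then the sum of the weights over $[m',m_{i+1})$ is at most $4b\sigma\le c_0\delta$. We apply Lemma 6 with $m=m_i$ and $n=m_{i+1}$, distinguishing two cases.

*Case 1: $i-1$ is short.* Take $m'=m_{i-1}$. Since $\log(m_i/m_{i-1})\le1$, inequalities (20) and (21) give

$$\Lambda_i-\Lambda_{i-1}\le1+CT\delta^{-2}E_i,\qquad\delta^2\le CE_i\big(1+(\Lambda_{i-1}-\Lambda_i)^+\big).\tag{31}$$

*Case 2: $i-1$ is long.* Take $m'=m_i-\lceil\sigma m_i/2\rceil$. Since $i-1$ is long, $m'\ge m_{i-1}$. Since $i$ is short, $\sigma m_i\ge1$, and so $m'\ge(1-\sigma)m_i$. Also $\tau_{m_i}-\tau_{m'}\ge\epsilon\sigma m_i/4$. Thus (20) gives

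$$\Lambda_i-\Lambda_{i-1}=\Lambda_i\le\log(8K^2/\epsilon)+CT\delta^{-2}E_i.\tag{32}$$

The sequence $\Lambda_i$ starts at zero and is nonnegative, so its total decrease is at most its total increase. By (30)–(32),

$$\sum_{i=2}^N(\Lambda_{i-1}-\Lambda_i)^+\le N+CTN'+CT^2\delta^{-2}\le N+CT^2\delta^{-3}.\tag{33}$$

If $N<4N'$, then (30) gives the required bound. Otherwise at least $N-2N'\ge N/2$ indices fall under Case 1. Take square roots in the second inequality of (31) and sum over these indices. The Cauchy–Schwarz inequality and (33) yield

$$\delta^2N^2\le CT\big(N+T^2\delta^{-3}\big).$$

Hence $N\le C(T\delta^{-2}+T^{3/2}\delta^{-5/2})$, and the upper bound follows. ∎

The upper bound fails for weights that decay on a different scale.

**Proposition 9.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy (C1) and (C2). If $\sup_nn\alpha_n=\infty$, or if $n\alpha_n\to0$, then $\mathcal N(1/5,K)=\infty$ for all $K$ exceeding a constant that depends only on $\epsilon$.*

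*Proof. Case 1: $\sup_nn\alpha_n=\infty$.* Consider the finite intervals $Q_j=\{n:2^{-j-1}<\alpha_n\le2^{-j}\}$. The sums $\sum_{n\in Q_j}\alpha_n$ are unbounded. Otherwise $|Q_j|=O(2^j)$, which would make $n\alpha_n$ bounded.

Given $k$, choose $j$ so that $\beta:=32\cdot2^{-j}/\epsilon\le1/4$ and $Q_j$ contains indices $m_0<\dots<m_{k+1}$ satisfying (26). Repeat the proof of Theorem 7 with this $\beta$. By (24) and monotonicity of the weights, we may now take $\Theta=3$.

Fix $\eta$ by $4(\eta/\eta_0)^2=\epsilon/512$. The last term of (27) is then at most $\alpha_n/8$ on $Q_j$, so again $w_{m_{i+1}}\ge3/4$ for odd $i$. We obtain $k$ fluctuations of size $1/2$, while $K=1/\eta$ depends only on $\epsilon$.

*Case 2: $n\alpha_n\to0$.* Given $k\ge2$, take $\phi$ and $v_0$ from Lemma 3. On $L^2(\mathbb R)\times\mathbb R$ let

$$A=I,\qquad f=0,\qquad\lambda g(v,w)=\omega\phi(v)+w^2/6,\qquad u=x_0=(v_0,1).$$

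The run never stops, by (24), and its first component obeys (6) with $\gamma_n=\rho_n/2$. Set $\omega=1/(100N)$ and $P=\lceil2e^{k^2}/(\epsilon\omega)\rceil$. Then $\|v_N-v_0\|\le2\omega N=1/50$, and the last condition in (10) holds. Since $P=O(N)$ for fixed $k$, the other two conditions hold for large $N$. Lemma 3 gives $k$ fluctuations of size $1/5$. ∎

**Remark 10.** Theorem 7 needs both of the features that [4] combines.

First, the upper bound in Theorem 8 uses the stepsize rule and (5) only through (12). For $f=0$ and any $\|A\|\le1$, it therefore holds without (5) if $\mu_n$ is replaced by $\min\{\mu_n,2K^2\}$. This truncation leaves the examples for the lower bound unchanged, so the order $(\log K)^{3/2}$ is again exact. For the constant step $\mu_n=1$, with $f=0$ and harmonic weights, the bound is $C\delta^{-3}$.

Second, keep the self-adaptive step in (25), but set $\alpha_n=0$. The proof of (13) uses no upper bound on $\mu_n$ and gives $\sum\|x_{n+1}-x_n\|^2\le4/\kappa$. Each coordinate satisfies $s_{n+1}=(1-t_n)s_n$ with $t_n\ge0$, and hence

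$$\big|s_{n+1}|s_{n+1}|-s_n|s_n|\big|\le s_n^2-s_{n+1}^2+2(s_{n+1}-s_n)^2.$$

So $s_n|s_n|$ has uniformly bounded variation. Since $(s-s')^2\le2\big|s|s|-s'|s'|\big|$, there are $O(\delta^{-2})$ fluctuations, uniformly in $\eta$.

**Remark 11.** Estimate (28) determines the dependence on $K$, but it leaves the exponent of $1/\delta$ between $2$ and $3$. Its lower bound uses an infinite-dimensional space and a finite-valued $g$. We do not claim the exponent $3/2$ in a fixed finite dimension or for indicator functions.
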